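\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eproof}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Coding in the fork network with constant overhead\\
and logarithmic advice for the senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fork network, $k$ senders separately describe their strings to one
receiver. Romashchenko proved that, when all parties get logarithmic advice, the
possible message lengths are given by the Slepian--Wolf inequalities for
Kolmogorov complexity, up to a logarithmic term. We remove this term from the
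sufficient condition: for every $k$, eight spare bits in each inequality are
enough, and the receiver needs no advice. Each sender computes a list of candidate
messages in time polynomial in $k$ and in the lengths of its own string and
message. Its advice, which may depend on all the strings, says which candidate to
send. We also prove that computable lists must grow at least linearly with $k$
(for $k$ up to an exponential in the string length), and that for space-bounded
complexity the receiver can work in polynomial space.
\end{abstract}

\section{Introduction: constant overhead for one source}

Coding theorems for Kolmogorov complexity usually hold with logarithmic precision,
because their proofs use the chain rule. In this paper we show that the sufficient
condition in the algorithmic version of the Slepian--Wolf theorem \cite{SW73}
holds with constant precision, and that the constant does not depend on the number
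of sources. Throughout, $K$ is plain Kolmogorov complexity and logarithms are
binary.

We begin with a single sender, who knows a string $a$ and wants to pass it to a
receiver who knows a string $b$.

\begin{theorem}[Muchnik \cite{Mu02}]\label{theorem-mu}
Any strings $a,b$ of length at most $n$ admit a code $a'$ of length $K(a|b)$ with
$K(a'|a)=O(\log n)$ and $K(a|a',b)=O(\log n)$.
\end{theorem}

The two logarithmic terms play different roles. The first one is advice for the
sender, and it puts no load on the channel. The second one is information that the
receiver still lacks. If the receiver is to work unaided, this information has to
be transmitted, and it becomes an \emph{overhead} in the length of the message.
Building on \cite{MRS11,BMVZ} and on the dispersers of \cite{TUZ07}, Teutsch
obtained constant overhead together with efficient encoding (see also
\cite{Zi14}).

\begin{theorem}[Teutsch {\cite[Corollary~9]{Te14}}]\label{theorem-te}
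In Theorem~\ref{theorem-mu} one can have $K(a|a',b)=O(1)$, with $a'$ computed in
polynomial time from $a$ and $O(\log |a|)$ bits of advice.
\end{theorem}

In other words, the sender quickly prepares a short list of messages, and one of
them is a shortest description of $a$ given $b$, up to $O(1)$ bits. Our aim is a
theorem of this kind for many senders. The pieces of one almost shortest
description must then come from lists that were prepared separately.

\section{Fork networks and lists of messages}

In the fork network, sender $j\in[k]=\{1,\ldots,k\}$ holds a string $a_j$ and
transmits a message $a'_j$ over a channel of capacity $r_j$ bits. The receiver gets
the $k$ messages as separate strings and has to find $a=(a_1,\ldots,a_k)$.

\smallskip
\emph{Notation:} The capacities are nonnegative integers, and $r=(r_1,\ldots,r_k)$.
For $W\subseteq[k]$ we put $\neg W=[k]\setminus W$ and $r(W)=\sum_{j\in W}r_j$, and
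we write $a_W$ for the list of pairs $(j,a_j)$ with $j\in W$. The total length of
the strings is $n=|a_1|+\ldots+|a_k|$.

\begin{theorem}[Romashchenko \cite{Ro16}]\label{theorem-ro}
Fix $k$, and consider the requirements
$$
|a'_j|\le r_j,\qquad K(a'_j|a_j)=O(\log n),\qquad
K(a|a'_1,\ldots,a'_k)=O(\log n).
$$
They can be met only if $r(W)\ge K(a_W|a_{\neg W})-O(\log n)$ for all nonempty
$W\subseteq[k]$. For each constant $C>0$, they can be met if
$r(W)\ge K(a_W|a_{\neg W})+C\log n$ for all such $W$. The hidden constants depend
on $k$.
\end{theorem}

Later work replaced the advice by random bits. Zimand \cite{Zi17} gave
probabilistic polynomial time encoders with polylogarithmic overhead for fixed $k$,
and Bauwens \cite{Ba18} simplified the proof and improved the bound. The strongest
published result we know is due to Bauwens and Zimand \cite{BZ23}. For error
probability $O(k\varepsilon)$, the overhead of sender $j$ is
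$O(\log r_j\cdot\log(|a_j|/\varepsilon)+\log(k/\varepsilon))$ with polynomial time
encoders, and $O(\log(k|a_j|/\varepsilon))$ with exponential space encoders. They
also show that without advice a logarithmic overhead is unavoidable, even for one
source.

In all these results each sender pays at least a logarithmic overhead. We return to
the model of Theorem~\ref{theorem-ro}, in which the senders have advice, and show
that there the whole network needs to pay only a constant. The statement has an
integer parameter $q\ge1$ that controls the size of the lists. The main case is
$q=k$.

\begin{definition}
A \emph{list scheme} is a pair of algorithms $L,D$. Given a string $x$ and integers
$m\ge0$, $q\ge1$, the algorithm $L$ enumerates a set $L(x,m,q)\subseteq\{0,1\}^m$.
The scheme \emph{transmits} $a$ with parameters $r,q$ if there are messages
$a'_j\in L(a_j,r_j,q)$, $j\in[k]$, such that
$$D(q,a'_1,\ldots,a'_k)=a.$$
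The scheme is \emph{explicit} if $L$ prints the whole list and halts in time
$\poly(|x|+m+q)$. No time bound is imposed on $D$.
\end{definition}

The receiver sees $q$ and the lengths of the messages. Since we now care about
additive constants, we include $r$ and $q$ in the conditions of the complexities.

\begin{theorem}[main result]\label{theorem-main}
\rule{0pt}{10pt}

\noindent\textup{[Necessity]:}
Every list scheme has a constant $C_1$ with the following property. For all
$k,a,r,q$, if the scheme transmits $a$ with parameters $r,q$, and each list
$L(a_j,r_j,q)$ has at most $q$ elements, then every nonempty $W\subseteq[k]$
satisfies
\begin{equation}\label{eq-nec}
r(W)\ge K(a_W|a_{\neg W},r,q)-|\neg W|\log q-C_1.
\end{equation}
For $W=[k]$ the assumption on the size of the lists is not needed.

\noindent\textup{[Sufficiency]:}
There is one explicit list scheme that, for all $k,a,r,q$, transmits $a$ with
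parameters $r,q$ whenever every nonempty $W\subseteq[k]$ satisfies
\begin{equation}\label{eq-suf}
r(W)\ge K(a_W|a_{\neg W},r,q)-|\neg W|\log q+\frac{|W|}{q}+7.
\end{equation}
In particular, for $q=k$ it is enough that $r(W)\ge K(a_W|a_{\neg W},r,q)+8$ for
all nonempty $W$.
\end{theorem}

The new part is the sufficiency. For $q\ge k$ the inequalities (\ref{eq-nec}) and
(\ref{eq-suf}) differ by a constant, so the bound on the total length $r([k])$ is
tight up to an additive constant. For proper subsets $W$ the match is looser,
because (\ref{eq-nec}) concerns lists of size $q$, while the lists that achieve
(\ref{eq-suf}) have size $\poly(|a_j|+r_j+q)$. The term $|\neg W|\log q$ appears
because the advice of the other senders can carry information about $a_W$.

\smallskip\noindent
\textbf{Remark 1:} The proof of sufficiency uses only two properties of $K$: it is
upper semicomputable, and under any condition fewer than $2^{z+1}$ objects have
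complexity at most $z$. So the statement remains true, with the same lists and
another decoder, if $r,q$ are deleted from the conditions in (\ref{eq-suf}), or if
the indices are omitted from $a_W$ and $a_{\neg W}$. One may also add to all
conditions a string that is given only to the decoder.

\smallskip\noindent
\textbf{Remark 2:} For $q=1$ the overhead is one bit per sender plus seven bits.
In this case the list of a sender does not depend on $k$ at all.

\begin{example}
By Remark~1, for two senders it suffices to have
$$
r_1\ge K(a_1|a_2)+8,\qquad r_2\ge K(a_2|a_1)+8,\qquad r_1+r_2\ge K(a_1,a_2)+8.
$$
Suppose that both conditional complexities are at most $K(a_1,a_2)/2$. Taking
$r_1=r_2$, we get a description of the pair of length $K(a_1,a_2)+O(1)$ whose left
half lies in a polynomial time computable list for $a_1$, and whose right half lies
in such a list for $a_2$.
\end{example}

In the language of Theorem~\ref{theorem-ro} our result reads as follows.

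\begin{corollary}\label{cor}
There is a constant $C_0$, the same for all $k$, with the following property. If
$r(W)\ge K(a_W|a_{\neg W})$ for every nonempty $W\subseteq[k]$, then some strings
$a'_1,\ldots,a'_k$ satisfy
\begin{enumerate}
\item $|a'_j|=r_j$ for all $j$,
\item $K(a'_j|a_j)\le C_0\log(|a_j|+r_j+k+1)$ for all $j$, and a fixed algorithm
computes $a'_j$ from $a_j$ and advice of this length in time $\poly(|a_j|+r_j+k)$,
\item $K(a|a'_1,\ldots,a'_k)\le C_0$.
\end{enumerate}
\end{corollary}
{\bf Proof:} Increase $r_1$ by $8$ and take $q=256k$. Then (\ref{eq-suf}) holds,
in the form without $r,q$ in the condition. For $W=[k]$ this is due to the eight
added bits, and for the other sets it follows from $|\neg W|\log q\ge8$. Take the
messages provided by Theorem~\ref{theorem-main} and Remark~1, and cut off the last
eight bits of the first one. These bits are all that the receiver is missing. The
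advice of sender $j$ consists of $j$, $k$, $r_j$ and a position in the list.
\eproof

Capacities larger than $\max_W K(a_W|a_{\neg W})=O(n+k)$ can be lowered to this
value. Hence Corollary~\ref{cor} contains the sufficient condition of
Theorem~\ref{theorem-ro}, with $C=0$ and with $O(1)$ in place of $O(\log n)$ at the
receiver.

For constant total overhead our lists depend on $k$. The next theorem shows that
this cannot be avoided. In its range of parameters, the length of a position in our
lists is optimal up to a constant factor.

\begin{theorem}\label{theorem-lower}
Let a total algorithm map each $2m$-bit string $x$ and integers $j\le k$ to a list
$L'(x,j,k)\subseteq\{0,1\}^m$. There is a constant $c$ such that the following
holds for all integers $m\ge c$, $1\le k\le2^{m/5}$ and $0\le\Delta\le m/3$. Put
$r=(m,\ldots,m)$. Suppose that one decoding function recovers every $k$-tuple $a$
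of $2m$-bit strings with
$$r(W)\ge K(a_W|a_{\neg W},r)+\Delta\quad\mbox{for all nonempty }W\subseteq[k]$$
from suitable messages $a'_j\in L'(a_j,j,k)$. Then some list $L'(x,j,k)$ with
$|x|=2m$ has at least $mk/(\Delta+c)$ elements.
\end{theorem}

The paper \cite{Ro16} ends by asking for resource bounded versions of
Theorem~\ref{theorem-ro}. For polynomial space we obtain one with no loss in
precision. Let $K^s$ denote complexity for programs that use at most $s$ cells of
memory.

\begin{theorem}\label{theorem-space}
There is an explicit list scheme that, for all $k,a,r,q,s$, transmits $a$ with
parameters $r,q$ whenever the inequalities \textup{(\ref{eq-suf})} hold with $K^s$
in place of $K$. The messages can be chosen so that the decoder uses space
$\poly(s+n+k+q+r([k]))$ on them. The decoder is given neither $s$ nor $n$.
\end{theorem}

The induction in \cite{Ro16} applies the chain rule at every step, so it cannot
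give constant precision. Our argument is combinatorial. We show that a product of
suitable graphs expands every set that obeys the counting form of (\ref{eq-suf}),
and that the expansion gets stronger as the set gets sparser. This gain allows us
to assign messages on-line while wasting only a constant factor. We use two known
constructions. The first is a consequence of the Explicit Online Matching Theorem
of \cite{Te14}, applied with parameter $m-1$ to the padded strings $0^mx$.

\begin{theorem}[\cite{Te14}]\label{theorem-graph}
Given a string $x$ and $m\ge1$, one can compute in time $\poly(|x|+m)$ a set
$T_m(x)\subseteq\{0,1\}^m$ so that
$\bigl|\bigcup_{x\in A}T_m(x)\bigr|\ge\min\{|A|,2^{m-1}\}$ for every finite set $A$
of strings, of equal or different lengths.
\end{theorem}

\begin{theorem}[\cite{NN93}]\label{theorem-bias}
Given $m\ge1$ and $\lambda=1/l$ with an integer $l\ge2$, one can compute in time
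$\poly(m,l)$ a nonempty multiset $Z\subseteq\{0,1\}^m$ such that
$|\E_{z\in Z}(-1)^{\langle z,w\rangle}|\le\lambda$ for every nonzero
$w\in\{0,1\}^m$.
\end{theorem}

Two ideas are also borrowed. Bauwens and Zimand \cite{BZ23} reduce many sources to
one by means of an auxiliary random partition of the possible tuples.
Lemmas~\ref{lemma-compare} and~\ref{lemma-expand} use a counting variant of this
idea, in which the partition appears only in the analysis and so costs no bits.
Greedy matching in layers, where each layer rejects at most half of its requests,
comes from \cite{MRS11} and is used in \cite{BMVZ,Te14}. With one source the layers
can shrink geometrically. With many sources, halving a set need not halve its
sections, and Lemma~\ref{lemma-expand} is what lets the layers shrink nevertheless.

\section{Proof of Theorem~\ref{theorem-main}}

{\bf Proof of necessity:} Suppose we know $a_{\neg W}$, $r$ and $q$, and therefore
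$W$. For $j\notin W$ the message $a'_j$ is determined by its position in the
enumeration of $L(a_j,r_j,q)$. All these positions together form a number smaller
than $q^{|\neg W|}$. Write the messages $a'_j$ for $j\in W$ one after another, and
append this number. The result has $r(W)+\lceil|\neg W|\log q\rceil$ bits, and it
can be parsed because $r$ is known. From it we recover all messages, run $D$, and
obtain $a_W$. For $W=[k]$ the lists are not used. \eproof

\noindent{\bf Proof of sufficiency:} If $F$ maps strings to sets, we write
$F(A)=\bigcup_{x\in A}F(x)$. We first improve the graph of
Theorem~\ref{theorem-graph} so that it keeps expanding until almost all of
$\{0,1\}^m$ is covered. Without this step we would lose a bit for each sender.

\begin{lemma}\label{lemma-one}
For all integers $m\ge0$ and $t\ge2$ there are sets
$\Gamma_{m,t}(x)\subseteq\{0,1\}^m$, computable from $x,m,t$ in time
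$\poly(|x|+m+t)$, and positive integers $b,u$ depending only on $m,t$, such that
\begin{enumerate}
\item[(i)] $|\Gamma_{m,t}(A)|\ge u\cdot\min\{|A|,b\}$ for every finite set $A$ of
strings,
\item[(ii)] $bu\ge(1-2/t)2^m$,
\item[(iii)] $b=1$ or $u=t$.
\end{enumerate}
\end{lemma}
{\bf Proof:} Put $M=2^m$.

\emph{Case 1:} $M<t^2$. Take $\Gamma_{m,t}(x)=\{0,1\}^m$, $b=1$ and $u=M$.

\emph{Case 2:} $M\ge t^2$. Take $u=t$ and $b=\lfloor(1-1/t)M/t\rfloor\ge1$. Since
$t\le M/t$, we have
$$(1-2/t)M\le bu\le(1-1/t)M.$$
Let $Z$ be the multiset of Theorem~\ref{theorem-bias} for $\lambda=1/(2t)$, and put
$$\Gamma_{m,t}(x)=\{y\oplus z:\ y\in T_m(x),\ z\in Z\}.$$
We verify (i) by the usual spectral estimate. Let $A$ be nonempty and $B=T_m(A)$.
Let $p$ be the distribution of $y\oplus z$ for independent uniform $y\in B$ and
$z\in Z$. Its support is $\Gamma_{m,t}(A)$. By Parseval's identity, the squares of
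the numbers $\E_{y\in B}(-1)^{\langle y,w\rangle}$, $w\in\{0,1\}^m$, add up to
$M/|B|$. Adding $z$ multiplies each square with $w\ne0$ by at most $\lambda^2$.
Hence $M\sum_vp(v)^2\le1+\lambda^2M/|B|$, and by the Cauchy--Schwarz inequality
$$
\frac1{|\Gamma_{m,t}(A)|}\le\sum_vp(v)^2\le\frac1M+\frac1{4t^2|B|}.
$$
If $|B|\ge M/(4t)$, this gives $|\Gamma_{m,t}(A)|\ge M/(1+1/t)\ge bu$. Otherwise
the right-hand side is at most $1/(t|B|)$. Moreover $|B|<M/2$, so $|B|\ge|A|$ by
Theorem~\ref{theorem-graph}. Thus $|\Gamma_{m,t}(A)|\ge u|A|$. \eproof

\noindent{\bf The lists.} Fix $r$ and $q$. Let $Q_j$ be the least number among
$1,2,4,\ldots$ that is at least $2r_j$. Then $Q_j\le2^{r_j}$ and $Q_j\le4r_j+1$.
Put
$$m_j=r_j-\log Q_j,\qquad t_j=8q^2(r_j+1)^2,\qquad\Gamma_j=\Gamma_{m_j,t_j},$$
and let $b_j,u_j$ be the corresponding integers from Lemma~\ref{lemma-one}. Define
$$L(x,r_j,q)=\{\,yv:\ y\in\Gamma_j(x),\ v\in\{0,1\}^{\log Q_j}\,\}.$$
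This list depends only on $x,r_j,q$, and it is computable in time
$\poly(|x|+r_j+q)$. We shall use the abbreviations
$$
\rho=r([k]),\qquad Q=\prod_jQ_j,\qquad R_j=2^{r_j-1/q},\qquad
R_W=\prod_{j\in W}R_j,\qquad R=R_{[k]}.
$$
Clearly $R\le2^\rho$. Also $Q\ge2\rho$, because a product of numbers that are at
least $2$ is not less than their sum.

\begin{definition}
A set $S$ of $k$-tuples of strings is \emph{thin} if $|S|\le R/64$ and, for every
$V\subseteq[k]$ and every $a\in S$,
$$|\{x\in S:\ x_V=a_V\}|\le q^{|V|}R_{\neg V}.$$
\end{definition}
Every subset of a thin set is thin. For set-valued maps $F_1,\ldots,F_k$ and a set
$S$ of tuples we write
$$F(S)=\bigcup_{a\in S}F_1(a_1)\times\ldots\times F_k(a_k).$$
We need a lower bound on $|\Gamma(S)|$ for thin $S$. The next lemma lets us replace
the maps $\Gamma_j$ by more convenient ones. Its proof is the standard exchange of
one coordinate at a time.

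\begin{lemma}\label{lemma-compare}
For $j\in[k]$, let $F_j$ and $G_j$ map the elements of a finite set $X_j$ to finite
sets, and let $|F_j(A)|\ge|G_j(A)|$ for all $A\subseteq X_j$. Then
$|F(S)|\ge|G(S)|$ for all $S\subseteq X_1\times\ldots\times X_k$.
\end{lemma}
{\bf Proof:} It is enough to treat the case when $F_i=G_i$ for all $i$ except one
index $j$. Fix values $y_i$ for $i\ne j$, and let
$$A=\{a_j:\ a\in S,\ y_i\in F_i(a_i)\mbox{ for all }i\ne j\}.$$
The values $y_j$ that complete them to an element of $F(S)$ form the set $F_j(A)$.
For $G(S)$ they form the set $G_j(A)$. Now sum the inequality
$|F_j(A)|\ge|G_j(A)|$ over all choices of the $y_i$. \eproof

\begin{lemma}\label{lemma-expand}
If $S$ is thin and $|S|\le2^{-d}R$ for an integer $d\ge0$, then
$$|\Gamma(S)|\ge\frac{(d+1)^2}{3Q}\,|S|.$$
\end{lemma}
{\bf Proof:} Let $X_j$ be the set of $j$th coordinates of the tuples in $S$. Choose
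independent uniformly random functions $h_j:X_j\to[b_j]$, and put
$h(a)=(h_1(a_1),\ldots,h_k(a_k))$. Let $G_j(x)=\{h_j(x)\}\times[u_j]$. By
Lemma~\ref{lemma-one}(i),
$$|G_j(A)|\le u_j\min\{|A|,b_j\}\le|\Gamma_j(A)|\qquad(A\subseteq X_j).$$
So Lemma~\ref{lemma-compare} gives $|\Gamma(S)|\ge|G(S)|=U|h(S)|$ for every outcome
of $h$, where $U=\prod_ju_j$. For $a\in S$ let $N_a\ge1$ be the number of $x\in S$
with $h(x)=h(a)$. Then $|h(S)|=\sum_{a\in S}1/N_a$, and Jensen's inequality yields
$$|\Gamma(S)|\ge\sum_{a\in S}\frac{U}{\E N_a}.$$
It remains to prove that $\E N_a/U\le3Q/(d+1)^2$ for every $a\in S$.

For $x\in S$ we have
$$
\frac{\prob[h_j(x_j)=h_j(a_j)]}{u_j}\le
\frac1{b_ju_j}+\frac{\mathbf 1[x_j=a_j]}{t_j}.
$$
Indeed, if $x_j\ne a_j$ or $b_j=1$, then the probability equals $1/b_j$. In the
remaining case $u_j=t_j$ by Lemma~\ref{lemma-one}(iii). We multiply these
inequalities over $j$, expand the product, and sum over $x\in S$:
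\begin{equation}\label{eq-load}
\frac{\E N_a}{U}\le\sum_{V\subseteq[k]}|\{x\in S:\ x_V=a_V\}|\,
\prod_{j\in V}\frac1{t_j}\,\prod_{j\notin V}\frac1{b_ju_j}.
\end{equation}
The section $\{x\in S:x_V=a_V\}$ has at most $q^{|V|}R_{\neg V}$ elements, because
$S$ is thin. It also has at most $|S|\le2^{-d}R\le2^{r(V)-d}R_{\neg V}$ elements.
To combine the two bounds, note that for every integer $l\ge0$
$$\min\{1,2^{l-d}\}\le\frac{3(l+1)^2}{(d+1)^2}.$$
This is obvious for $d\le l$. For $d=l+e$ with $e>0$ it follows from
$d+1\le(l+1)(e+1)$ and $(e+1)^2\le3\cdot2^e$. We apply it with $l=r(V)$ and use
$r(V)+1\le\prod_{j\in V}(r_j+1)$ to get
$$
|\{x\in S:\ x_V=a_V\}|\le\frac3{(d+1)^2}\,
\prod_{j\in V}q(r_j+1)^2\,\prod_{j\notin V}R_j.
$$
After this substitution the sum in (\ref{eq-load}) factors:
$$
\frac{\E N_a}{U}\le\frac3{(d+1)^2}\,
\prod_{j=1}^k\left(\frac{q(r_j+1)^2}{t_j}+\frac{R_j}{b_ju_j}\right).
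$$
The first term in the $j$th factor equals $1/(8q)$. For the second term we use
$R_j=2^{-1/q}Q_j2^{m_j}$, Lemma~\ref{lemma-one}(ii), and the inequalities
$2^{-1/q}\le1-1/(2q)$ and $2/t_j\le1/(4q)$:
$$
\frac{R_j}{b_ju_j}\le Q_j\,\frac{1-1/(2q)}{1-1/(4q)}
\le Q_j\Bigl(1-\frac1{4q}\Bigr).
$$
Since $Q_j\ge1$, the $j$th factor is at most $Q_j$. Hence the product is at most
$Q$. \eproof

Now we turn expansion into an on-line assignment of messages.

\begin{lemma}\label{lemma-online}
There is an algorithm that gets $r,q$ and then the elements of a thin set $S$ one
by one, and assigns to each $a\in S$ on arrival an element of
$L(a_1,r_1,q)\times\ldots\times L(a_k,r_k,q)$. Different tuples get different
elements.
\end{lemma}
{\bf Proof:} If $\rho<6$, then $|S|\le R/64<1$ and there is nothing to do. Let
$\rho\ge6$. Call a tuple of messages of lengths $r_1,\ldots,r_k$ a \emph{slot}. A
slot consists of a \emph{head}, formed by the first $m_j$ bits of message $j$ for
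all $j$, and a \emph{tail}, formed by the remaining bits. There are $Q$ possible
tails. A slot is \emph{allowed} for $a$ if it lies in the product of the lists of
$a$. This happens exactly when its head belongs to $\Gamma(\{a\})$.

For $d=6,\ldots,\rho$ we reserve $w_d=\lceil3Q/(d+1)^2\rceil$ tails, taking
disjoint sets of tails for different $d$. This is possible because
$$
\sum_{d=6}^{\rho}w_d\le\rho+3Q\sum_{i\ge7}\frac1{i^2}\le\frac Q2+\frac{3Q}6=Q.
$$
The slots whose tail is reserved for $d$ form \emph{layer} $d$. When a tuple
arrives, we find the lowest layer that contains a free slot allowed for it, and we
give it the first such slot. If there is no such layer, the tuple gets nothing.

For $6\le d\le\rho+1$, let $S_d$ be the set of tuples of $S$ that get no slot in
the layers below $d$. The analysis uses only the following property of the final
assignment, valid for $6\le d\le\rho$:
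$$
\begin{array}{l}
\mbox{\it every slot of layer $d$ that is allowed for a tuple of $S_{d+1}$}\\
\mbox{\it is occupied by a tuple of $S_d\setminus S_{d+1}$.}
\end{array}\eqno(*)
$$
We prove by induction that $|S_d|\le2^{-d}R$. For $S_6=S$ this is part of the
definition of a thin set. Suppose it holds for some $d\le\rho$. The set
$S_{d+1}\subseteq S_d$ is thin and has at most $2^{-d}R$ elements. By
Lemma~\ref{lemma-expand} and $(*)$,
$$|S_{d+1}|\le w_d\,|\Gamma(S_{d+1})|\le|S_d|-|S_{d+1}|.$$
So $|S_{d+1}|\le|S_d|/2$, which completes the induction. In the end
$|S_{\rho+1}|\le2^{-\rho-1}R<1$, that is, every tuple gets a slot. \eproof

To finish the proof of the theorem, let $S$ be the set of all $k$-tuples of
strings, of arbitrary lengths, that satisfy (\ref{eq-suf}) for every nonempty $W$.
The inequality for $W$ says that $K(a_W|a_{\neg W},r,q)\le z_W$, where
$$z_W=r(W)-\frac{|W|}q+|\neg W|\log q-7.$$
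For a fixed $a_{\neg W}$ it holds for fewer than
$2^{z_W+1}=q^{|\neg W|}R_W/64$ values of $a_W$. Taking $W=[k]$ gives $|S|\le R/64$.
Taking $W=\neg V$ gives the required bound on the sections for $V\ne[k]$, and for
$V=[k]$ that bound is trivial. Thus $S$ is thin.

The numbers $2^{qz_W}$ are rational and can be computed exactly, so the integers
$\lfloor z_W\rfloor$ can be computed too. Hence $S$ can be enumerated without
repetitions given $r$ and $q$. The decoder $D$ reads $k$ and $r$ from the messages,
enumerates $S$, and runs the algorithm of Lemma~\ref{lemma-online}. When the slot
$(a'_1,\ldots,a'_k)$ is assigned to a tuple, $D$ outputs this tuple. Each $a\in S$
is then decoded from its own slot, which lies in the product of its lists. \eproof

\section{Proofs of Theorems~\ref{theorem-lower} and~\ref{theorem-space}}

{\bf Proof of Theorem~\ref{theorem-lower}:} Let $\ell$ be the maximum of $2$ and of
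the sizes of the lists $L'(x,j,k)$ with $|x|=2m$, $j\in[k]$. We may assume
$\ell\le mk$, since otherwise we are done. Put $M=2^m$ and
$\beta=2^{-m/\ell}\ge2^{-m/2}$.

First we find, for each sender, many strings whose lists cover few messages. This
is the averaging argument known from lower bounds for dispersers \cite{RT00}. Let
$B$ be a uniformly random subset of $\{0,1\}^m$ of size
$\min\{M,\lceil\beta M\rceil+\ell\}$. A fixed list lies inside $B$ with probability
at least $\beta^\ell=2^{-m}$. Indeed, this probability is $1$ if $|B|=M$, and
otherwise it is at least $((|B|-\ell)/M)^\ell$. Hence for every $j$ there is a set
$A_j$ of $2^m$ strings of length $2m$ whose lists $L'(x,j,k)$ together contain at
most
$$\beta M+\ell+1\le\beta M\bigl(1+(mk+1)2^{-m/2}\bigr)$$
messages. We take for $A_j$ the first set of this size that minimizes the number of
messages, so $A_j$ is computable from $m,j,k$. For large $m$ we have
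$k(mk+1)2^{-m/2}\le(m+1)2^{-m/10}\le1/2$. Therefore the elements of
$A_1\times\ldots\times A_k$ can use at most
$$\exp(1/2)\,(\beta M)^k\le2^{mk-mk/\ell+1}$$
different tuples of messages.

Next we show that many of these elements must be decoded. Label the strings of each
$A_j$ by $m$-bit strings, in lexicographic order. For an integer $0\le e\le m$, let
$P_e$ consist of the tuples in $A_1\times\ldots\times A_k$ for which the bitwise
sum modulo $2$ of the $k$ labels starts with $e$ zeros. Then $|P_e|=2^{mk-e}$. Let
$a\in P_e$ and let $W$ be nonempty. Given $a_{\neg W}$ and $r$, we can describe
$a_W$ by concatenating its labels and omitting the first $e$ bits. The length of
this description reveals $e$, and the omitted bits are then determined by the other
labels. Thus
$$K(a_W|a_{\neg W},r)\le r(W)-e+c_1,$$
where the integer $c_1\ge0$ depends only on the algorithm $L'$.

Take $e=\Delta+c_1$, which is at most $m$ for large $m$. All tuples of $P_e$ must
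be decoded, and they need different tuples of messages. So
$mk-e\le mk-mk/\ell+1$, that is,
$$\ell\ge\frac{mk}{\Delta+c_1+1}.$$
For large $m$ the right-hand side exceeds $2$, so $\ell$ is the size of an actual
list. \eproof

\noindent{\bf Proof of Theorem~\ref{theorem-space}:} We keep the lists and the
layers, but we place the tuples in large batches. We use the fact that a maximal
(by inclusion) matching in a graph can be computed deterministically in work space
polylogarithmic in the size of the graph. This follows from Luby's
$\mathrm{NC}^2$ algorithm for a maximal independent set \cite{Lu86}, applied to the
line graph, and from the simulation of circuit depth by space \cite{Bo77}.

Fix $r,q$. Put $S^0=\emptyset$. For $i\ge1$, let $S^i$ be the set of $k$-tuples of
total length at most $i$ that satisfy all inequalities (\ref{eq-suf}) with $K^i$ in
place of $K$. These sets increase with $i$. Their union is thin, by the same count
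of programs as before. Put $N=i+k+q+\rho$. Membership in $S^i$ can be decided in
space $\poly(N)$: try all $W$ and all programs of length at most $\rho+k\log q$,
and use a step counter to stop the computations that loop.

Stage $i$ treats the tuples of $S^i\setminus S^{i-1}$ in rounds $d=6,\ldots,\rho$.
In round $d$ we form the bipartite graph that joins each of these tuples that is
still unplaced to the free slots of layer $d$ allowed for it. We compute a maximal
matching in this graph and add it to the assignment. By maximality, if a tuple
remains unplaced after round $d$, then all its allowed slots in layer $d$ are
occupied. So $(*)$ holds, and the argument of Lemma~\ref{lemma-online} shows that
every tuple gets a slot during its own stage.

Up to the end of stage $i$ there are at most $i\rho$ rounds. After each of them the
assignment is a table of size $2^{\poly(N)}$. Each table is computed from the
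previous one, regarded as a read-only input, in work space $\poly(N)$. We do not
store the tables. Instead we recompute a bit of a table whenever it is needed.
Under this composition the space bounds of the rounds add up, so the table after
stage $i$ can be scanned in space $\poly(N)$.

The decoder tries $i=1,2,\ldots$ until it finds the received slot in the table, and
it outputs the tuple that occupies this slot. If $a$ satisfies the assumption of
the theorem, then on the slot of $a$ the search stops at some
$i\le\max\{1,s,n\}$. \eproof

\section{Conclusion}

When the senders have logarithmic advice, separate encoding costs only a constant
number of bits beyond the Slepian--Wolf inequalities, however many senders there
are. Our lists are polynomially larger than the bound of
Theorem~\ref{theorem-lower}, and we do not know whether that bound can be attained,
even by lists that take a long time to compute. Our argument guarantees only one
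good tuple of messages, so it does not improve the overhead of \cite{BZ23} for
probabilistic encoders without advice. We also leave open the question from
\cite{Ro16} about time-bounded complexity.

\end{document}
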